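# On the Storage of Hierarchical Key Assignment Schemes in the Random Oracle Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an unconditionally secure hierarchical key assignment scheme, a class stores as much as all the keys it can access. Under the RSA assumption one secret is enough. We study what symmetric cryptography, modelled by a random oracle, achieves between these extremes.

For a set $U$ of classes, let $\mathrm{tr}(U)$ be the number of distinct nonempty sets $\{u\in U: v\preceq u\}$, as $v$ ranges over all classes. Fix any hierarchy with $N$ classes and let the security level $\lambda$ grow. Consider any scheme without public information that makes $2^{o(\lambda)}$ oracle queries and resists key recovery by arbitrary coalitions. We prove that the classes in $U$ store at least $(1/13-o(1))\,\lambda\,\mathrm{tr}(U)$ bits in total. Conversely, any storage budgets satisfying these inequalities can be met within a factor $O(\log^3N)$, with strong key indistinguishability, using only a pseudorandom generator.

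A second bound counts only the two-element sets, but allows public information and growing hierarchies. It gives hierarchies on which every $T$-query scheme, with $\lambda$ at least a suitable constant times $\log(NT)$, needs $\Omega(N\lambda/\log^2(NT))$ public bits or a secret of $\Omega(\sqrt N\lambda/\log^2(NT))$ bits.

## 1 Introduction

Many access control policies divide users into *security classes* and order the classes by privilege. A *hierarchical key assignment scheme* enforces such a policy by encryption. A trusted authority gives each class a key and some private information, from which the class can derive the keys of the classes below it. A basic design question is how long this private information has to be.

Akl and Taylor [1] introduced the problem. Their scheme gives each class one residue modulo a public RSA modulus, and it resists key recovery under RSA-type assumptions [13]. Atallah et al. [3] formalized security against key recovery (KR-security) and key indistinguishability (KI-security). They obtained one secret per class from symmetric primitives, at the price of a public value for each edge of the access graph.

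Later work removed the public values by giving several secrets to each class. It uses partitions into chains [11], [15], partitions into trees [12], or a heuristic placement of the classes at the leaves of a binary tree [2]. Freire et al. [15] also introduced strong key indistinguishability (SKI-security).

The unconditional setting is well understood. Cafaro, Civino and Masucci [6] proved that KI-security and SKI-security coincide there, and that both force all keys to be independent. The private information of a class therefore has at least the total entropy of the keys below it; see also [14].

This argument fails once a hash function is available, since a short seed then yields many keys. The optimality results that we know of for hash-based schemes concern particular designs: chain and tree partitions [12], derivation of keys from other keys [7], and pairwise keys obtained by hashing a stored value [19]. Paterson and Stinson [19, Section 4] point out a difficulty for more general arguments: the authority can arrange relations among the secrets that no user could compute.

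In this paper we consider arbitrary schemes in the random oracle model. Their algorithms may combine hashing with any other computation, and they may make far more queries than there are classes. We assume perfect correctness, classical queries and coalitions of any size. We prove two results.

1. For every fixed hierarchy, as the security level $\lambda$ grows, the numbers $\mathrm{tr}(U)$ determine the storage of schemes with $2^{o(\lambda)}$ queries and no public information, up to a factor $O(\log^3N)$. The binary tree scheme of [2], with a suitable order of the leaves, is within this factor of every such scheme, for all classes at once (Theorem 3.3).

2. The number of two-element sets counted by $\mathrm{tr}(U)$ gives a lower bound on public and private storage together. This holds for hierarchies of any size, provided that $\lambda$ exceeds a constant times the logarithm of the number of classes and queries (Theorem 4.1). Hence no fully black-box construction from one-way functions is as compact as the Akl–Taylor scheme.

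Our proofs replace entropy by entropy minus the number of oracle answers held. This quantity behaves well only if the queries common to two parties can be separated from their other queries. The main step, Lemma 3.2, shows how to do this approximately.

Several ingredients are borrowed. Querying all likely addresses is the technique of Impagliazzo and Rudich [17] and of Barak and Mahmoody [4]. Corrupting random users to learn shared queries appears in [5]. Lemma 3.4 follows the usual proof of Shearer's inequality [9], and Lemma 3.6 is a weighted version of the reweighting argument of Chazelle and Welzl [8]. The use of Markov's polynomial inequality in query complexity goes back to [18].

Section 2 describes the model. Sections 3 and 4 prove the two results, and Section 5 lists what remains open. Standard facts are collected in the Appendix.

## 2 Hierarchical Key Assignment Schemes

Let $(V,\preceq)$ be a partially ordered set of $N\ge2$ classes. As in [6], put $A_u=\{v:v\preceq u\}$ and $F_v=\{u:v\notin A_u\}$. We write $\log$ for the base 2 logarithm.

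The *random oracle* $O$ assigns an independent uniform sign $\pm1$ to each binary string, called an *address*. An oracle with longer answers can be read one bit at a time.

A scheme consists of two deterministic oracle algorithms. The algorithm $\mathsf{Gen}$ receives finitely many random coins $\omega$. It outputs a public string $\mathit{pub}$ of fixed length and, for each class $u$, a key $k_u$ and private information $s_u\in\{0,1\}^{\ell_u}$. The algorithm $\mathsf{Der}$ derives keys. Both may depend arbitrarily on the hierarchy and on the security level, and their running time is unrestricted.

**Correctness Requirement:** *A class obtains every key to which it is entitled.* For all $v\preceq u$, we always have
$$\mathsf{Der}^O(u,v,\mathit{pub},s_u)=k_v .$$

**KR-Security Requirement:** *The classes that are not entitled to a key cannot find it together.* For every $v$, an adversary that receives $\mathit{pub}$ and $(s_u)_{u\in F_v}$ and makes at most $2^\lambda$ queries outputs $k_v$ with probability at most $2^{-\lambda}$. Its running time is unrestricted.

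**Definition 2.1.** A *$(T,\lambda)$-scheme* is a scheme that meets both requirements, and in which each run of $\mathsf{Gen}$ or $\mathsf{Der}$ makes at most $T$ queries.

Our lower bounds use only KR-security. Our construction is also *SKI-secure*: an efficient adversary cannot distinguish $k_v$ from a random string, given $\mathit{pub}$, $(s_u)_{u\in F_v}$ and all the other keys.

**Definition 2.2.** The *trace* of a class $v$ on $U\subseteq V$ is the set $\{u\in U:v\preceq u\}$. We write $\mathrm{tr}(U)$ for the number of distinct nonempty traces on $U$. The *trace density* of the hierarchy is
$$\sigma=\max_{U\ne\emptyset}\frac{\mathrm{tr}(U)}{|U|}.$$

**Definition 2.3.** The *view* $\Gamma_u$ of a class $u$ consists of $\mathit{pub}$, $s_u$, and the queries and answers of the following algorithm: for each $v\in A_u$, derive $k_v$ and then query the address $\langle v,k_v\rangle$.

The last query ensures that classes with a common key also have a common query.

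## 3 Equivalence of Storage and Trace Density

### 3.1 Records

A *world* is a pair $(\omega,O)$. Only finitely many addresses matter, so we may take the set of worlds to be finite. Throughout this section, probabilities and entropies are conditioned on an event of probability at least $2^{-\gamma}$. This event will shrink as the proof proceeds.

**Definition 3.1.** A *record* is a function $W$ of the world whose value specifies a set $Q(W)$ of addresses, the answers of $O$ at these addresses, and possibly other data. Its *excess* is
$$\delta(W)=H(W)-\mathbb E|Q(W)|.$$

A tuple of records is a record. Any function of the world is a record with no addresses.

Consider a deterministic oracle algorithm whose input is a record. One of its queries is *new* if the address is not in that record and has not been asked before. The *bias* of a new query is the conditional expectation of its answer, given the input and all previous answers. Let $d(\beta)$ be one minus the entropy of a sign with mean $\beta$.

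**Lemma 3.1.** *Let $W$ be a record.*

*(a) We have $\delta(\omega,W)\ge H(\omega)-\gamma$ and $\delta(W)\ge-\gamma$.*

*(b) If $W'$ consists of $W$ and the run of a deterministic algorithm with input $W$, then $\delta(W')\le\delta(W)$.*

*(c) For a deterministic algorithm with input $(\omega,W)$, the expected sum of the squared biases of its new queries is at most $2(\delta(W)+\gamma)$.*

*Proof.* Let $\pi$ be the unconditioned law of $\omega$. A value $(c,w)$ of $(\omega,W)$ has probability at most $2^\gamma\pi(c)2^{-|Q(w)|}$. Since $\mathbb E[-\log\pi(\omega)]\ge H(\omega)$, the first inequality in (a) follows. The second follows from $H(\omega,W)\le H(\omega)+H(W)$.

In (b), the chain rule gives
$$\delta(W')=\delta(W)-\mathbb E\sum d(\beta),$$
where $\beta$ ranges over the biases of the new queries. For (c), apply this identity to the record $(\omega,W)$, and use (a) and Lemma A.2. ∎

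### 3.2 Covering the Common Queries

In this subsection and the next, the hierarchy is fixed, $\lambda\to\infty$, and $\gamma=o(\lambda)$. Implied constants may depend on the hierarchy. An algorithm is *feasible* if it makes $2^{o(\lambda)}$ queries.

Let $W$ be a record. Let $P$ be a deterministic oracle algorithm with input $(\omega,z)$, where $z\in\{0,1\}^\ell$ is a function of the world. Write $Q(P)$ for the set of addresses that $P$ queries.

**Definition 3.2.** The *cover* of $W$ and $P$ with threshold $\theta>0$ is the record $\Pi$ built as follows, starting from the empty sequence.

1. Suppose that some address not yet queried in $\Pi$ belongs to $Q(W)$ with probability at least $2^{-\theta}$, given the sequence so far. Query the first such address and append the answer. Repeat while such an address exists.

2. If all of $Q(W)\cap Q(P)$ has been queried in $\Pi$, append the symbol *stop* and end. Otherwise, append the missing address that comes first in the run of $P$, and return to Step 1.

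The addresses appended in Step 2 are the *generators*. The *weight* of a symbol appended in Step 2 is minus the logarithm of its probability given the sequence before it. We write $L$ for the total weight.

A generator is certain to lie in $Q(W)$, so it is queried in the next execution of Step 1. Thus the process ends, with $Q(W)\cap Q(P)\subseteq Q(\Pi)$. Anyone who can supply the symbols of Step 2 can rebuild $\Pi$ by querying only $Q(\Pi)$.

**Lemma 3.2.** *Suppose that $|Q(W)|,|Q(P)|\le\tau$, where $2\le\tau=2^{o(\lambda)}$, and that $\delta(W)$ and $\ell$ are $O(\lambda)$. Let $\theta=\sqrt{\lambda\log\tau}$. Then*
$$\mathbb EL\le13\,(\delta(W)+\ell)+o(\lambda).$$
*Moreover, there are $R$ and $D$, with $R\log\tau=o(\lambda)$ and $D=2^{o(\lambda)}$, such that with probability $1-o(1)$ the cover has at most $R$ generators and at most $D$ queries.*

*Proof.* Let $r$ be the number of generators. When Step 2 begins, each possible generator has conditional probability below $2^{-\theta}$. Hence $\theta r\le L$.

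Let $\Lambda$ list, for each generator, its lexicographic rank in $Q(W)$ and its position among the distinct queries of $P$. This list is a word over $\tau^2$ letters followed by an end mark. Therefore
$$H(\Lambda)\le(\mathbb EL/\theta+1)\log(\tau^2+1).\tag{1}$$

For a query of $\Pi$ with answer $a$, let $\beta$ be the expectation of $a$ given the preceding part of $\Pi$. By the chain rule and Lemma A.2,
$$\mathbb EL=\delta(\Pi)+\mathbb E\sum d(\beta)\le\delta(\Pi)+\mathbb E\sum\beta^2.\tag{2}$$
We bound the two terms separately.

*The biases.* Consider three algorithms that rebuild $\Pi$.

- The first has input $(\omega,W,\Lambda)$ and reads the generators from $Q(W)$.
- The second has input $(\omega,z,\Lambda)$. To obtain the next generator, it advances $P$ and pauses it just before that address is asked.
- The third acts like the second, but has input $(\omega,W,z,\Lambda)$.

Let $q$ be a query of $\Pi$, with answer $a$. Let $\chi_1$ indicate that $q\notin Q(W)$, and let $\chi_2$ indicate that the paused run of $P$ has not asked $q$. Then $\chi_1$, $\chi_2$ and $\chi_1\chi_2$ indicate that $q$ is new for the first, second and third algorithm, respectively.

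The indicators $\chi_1$ and $\chi_2$ cannot both vanish. Before the first generator, $P$ has not started. Afterwards, every address of $Q(W)$ that $P$ asks before the latest generator was already queried in $\Pi$ when that generator was chosen. Consequently,
$$a=\chi_1a+\chi_2a-\chi_1\chi_2a .$$

Let $b_i$ be the bias of $q$ in the $i$-th algorithm if $q$ is new there, and zero otherwise. At this moment, each algorithm knows its own indicator and the preceding part of $\Pi$. Hence $\beta$ is the conditional expectation of $b_1+b_2-b_3$ given that part. Jensen's inequality and Lemma 3.1(c) give
$$\mathbb E\sum\beta^2\le3\sum_{i=1}^3\mathbb E\sum b_i^2\le12(\delta(W)+\ell)+18(H(\Lambda)+\gamma).\tag{3}$$

*The excess.* Let $Y$ consist of $\omega$, $z$ and the run of $P$. Since $Q(W)\cap Q(Y)\subseteq Q(\Pi)$,
$$|Q(\Pi)|+|Q(W,Y,\Pi)|=|Q(W,\Pi)|+|Q(Y,\Pi)|.$$
Submodularity of entropy then yields
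$$\delta(\Pi)\le\delta(W,\Pi)+\delta(Y,\Pi)-\delta(W,Y,\Pi).$$
By Lemma 3.1(b), the first term on the right is at most $\delta(W)+H(\Lambda)$, and the second is at most $H(\omega)+\ell+H(\Lambda)$. By Lemma 3.1(a), $\delta(W,Y,\Pi)\ge H(\omega)-\gamma$. Thus
$$\delta(\Pi)\le\delta(W)+\ell+2H(\Lambda)+\gamma.\tag{4}$$

Combining (2), (3) and (4), we get
$$\mathbb EL\le13(\delta(W)+\ell)+20H(\Lambda)+19\gamma .$$
By (1), $H(\Lambda)\le o(1)\,\mathbb EL+o(\lambda)$. It follows that $\mathbb EL=O(\lambda)$ and $H(\Lambda)=o(\lambda)$, which proves the first claim.

In particular, $\mathbb Er=O(\lambda/\theta)$. Each query of $\Pi$ finds a further element of $Q(W)$ with conditional probability at least $2^{-\theta}$, so $\mathbb E|Q(\Pi)|\le\tau2^\theta$. Take $R=(\lambda/\theta)^{3/2}$ and $D=\lambda\tau2^\theta$. Then $R\log\tau=\sqrt{\lambda\theta}=o(\lambda)$, and Markov's inequality proves the second claim. ∎

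### 3.3 The Lower Bound

Fix a nonempty $U\subseteq V$. Consider $(T,\lambda)$-schemes without public information, with $T=2^{o(\lambda)}$ and $\ell_u=O(\lambda)$ for $u\in U$.

Call a record *short* if it consists of a string of $O(\lambda)$ bits and the run of a feasible deterministic algorithm on that string. A tuple of boundedly many short records is short. By Lemma 3.1, a short record has excess $O(\lambda)$, and this remains true after further conditioning.

**Lemma 3.3.** *There are records $\Gamma_I$, for $\emptyset\ne I\subseteq U$, and an event of probability $2^{-o(\lambda)}$ on which the following hold.*

*(i) Each $\Gamma_I$ is short, and $\Gamma_{\{u\}}$ is the view of $u$.*

*(ii) $Q(\Gamma_I)\cap Q(\Gamma_J)\subseteq Q(\Gamma_{I\cup J})$ for all $I$ and $J$.*

*(iii) For each $u\in U$, a deterministic algorithm computes $S_u=(\Gamma_I)_{I\ni u}$ from $s_u$, and it queries exactly $Q(S_u)$.*

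*Proof.* Start with the views, and define $\Gamma_K$ in order of increasing $|K|$. For each pair $I,J\subsetneq K$ with $I\cup J=K$ in turn, let $\Pi$ be the cover of the record $\Gamma_I$ and the algorithm that generates $\Gamma_J$. Lemma 3.2 applies to it.

With probability at least $1/2-o(1)$, the bounds $R$ and $D$ hold and $L\le2\,\mathbb EL+1$. Condition on this event. The list $\Lambda$ now has at most $(\tau^2+1)^R=2^{o(\lambda)}$ values, and we condition further on the most likely one. The rules defining $\Pi$ stay fixed and are not recomputed after conditioning.

Encode each symbol of Step 2 by a Shannon code for its conditional law. The resulting string has at most $L+R+1=O(\lambda)$ bits, and $\Pi$ can be rebuilt from it by querying $Q(\Pi)$. So $\Pi$ can be presented as a short record. Since $\Lambda$ is now constant, $\Pi$ can also be rebuilt from $\Gamma_I$ alone, and from $\Gamma_J$ alone.

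Let $\Gamma_K$ be the tuple of these covers. This gives (i), and it gives (ii) for incomparable $I$ and $J$. For comparable sets (ii) is trivial. Every $u\in K$ belongs to $I$ or to $J$, so (iii) follows by induction. We conditioned a bounded number of times, each time on an event of probability $2^{-o(\lambda)}$. ∎

From now on we condition on this event. By (ii), for each address $q$ occurring in these records there is a largest set $I$ with $q\in Q(\Gamma_I)$, and it contains all the others. We call it the *owner* of $q$. Put
$$Z_j=(\Gamma_I)_{|I|\ge j},\qquad 1\le j\le|U|.$$

**Lemma 3.4.** $\sum_j\delta(Z_j)\le\sum_{u\in U}\ell_u$.

*Proof.* List the sets $I$ by non-increasing size. Let $h_I$ be the entropy of $\Gamma_I$ given the records before it. Then $H(Z_j)=\sum_{|I|\ge j}h_I$. Since conditioning does not increase entropy, $H(S_u)\ge\sum_{I\ni u}h_I$. Hence
$$\sum_jH(Z_j)=\sum_I|I|\,h_I\le\sum_uH(S_u).$$
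An address with owner $I$ lies in exactly $|I|$ of the sets $Q(Z_j)$, and in exactly $|I|$ of the sets $Q(S_u)$. Therefore $\sum_j\delta(Z_j)\le\sum_u\delta(S_u)$. Finally, $\delta(S_u)\le\ell_u$ by (iii) and Lemma 3.1(b). ∎

The next lemma takes the place of the independence of keys in [6].

**Lemma 3.5.** *If there are $n_j$ distinct traces of size $j$ on $U$, then $\delta(Z_j)\ge n_j\lambda/13-o(\lambda)$.*

*Proof.* Let $P$ run $\mathsf{Gen}$ on $\omega$ and then run all the algorithms in (iii). It needs no input besides $\omega$, so $\ell=0$. It is feasible and queries all of $Q(Z_1)$. Let $\Pi$ be the cover of $Z_j$ and $P$, with $\tau$, $R$ and $D$ as in Lemma 3.2. Then $Q(Z_j)\subseteq Q(\Pi)$ and
$$\mathbb EL\le13\,\delta(Z_j)+o(\lambda).\tag{5}$$

Let $I$ be the trace of a class $v$, with $|I|=j$. Let $L_I$ be the total weight of the generators with owner $I$. We show that $\mathbb EL_I\ge\lambda-o(\lambda)$.

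The address $\langle v,k_v\rangle$ lies in the view of every member of $I$. By (ii) it lies in $Q(\Gamma_I)$, and hence in $Q(\Pi)$.

The coalition $U\setminus I$ is contained in $F_v$. It can compute the list $\bigcup_{u\in U\setminus I}Q(S_u)$, which has at most $\tau$ entries. The owner of any generator has at least $j$ members. If that owner differs from $I$, it has a member outside $I$, so the generator is on the list.

The coalition tries to rebuild $\Pi$. At each execution of Step 2, it chooses uniformly among $\tau+2$ actions: use one of the $\tau$ positions of its list, stop, or sample a symbol from the conditional law of that step. At the end, it picks a random query of the rebuilt record and reads a key from it. We cut this adversary off so that it is feasible in all worlds.

Let $G$ be the event that the bounds $R$ and $D$ hold. In a world of $G$, the adversary succeeds with probability at least
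$$(\tau+2)^{-R-1}\,2^{-L_I}D^{-1}=2^{-L_I-o(\lambda)}.$$
Removing the conditioning costs another factor $2^{-o(\lambda)}$. KR-security therefore gives
$$\mathbb E\left[1_G\,2^{-L_I}\right]\le2^{-\lambda+o(\lambda)}.$$
Since $\Pr[G]=1-o(1)$, Markov's inequality shows that $L_I\ge\lambda-o(\lambda)$ with probability $1-o(1)$. Weights are nonnegative, so $\mathbb EL_I\ge\lambda-o(\lambda)$.

Each generator has only one owner, so $\sum_IL_I\le L$. The lemma follows from (5). ∎

**Theorem 3.1.** *Fix a hierarchy and a family of $(T,\lambda)$-schemes for it without public information, where $\lambda\to\infty$ and $T=2^{o(\lambda)}$. For every $U\subseteq V$,*
$$\sum_{u\in U}\ell_u\ge\left(\frac1{13}-o(1)\right)\lambda\,\mathrm{tr}(U).$$

*Proof.* Along any subsequence on which the bound fails, $\ell_u=O(\lambda)$ for all $u\in U$. Lemmas 3.4 and 3.5 apply to that subsequence. Since $\sum_jn_j=\mathrm{tr}(U)$, they give a contradiction. ∎

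**Remark 3.1.** Public information can be appended to every secret. So Theorem 3.1 also holds for schemes that use it, with $\ell_u+|\mathit{pub}|$ in place of $\ell_u$.

### 3.4 A Matching Construction

Call a vector $(c_u)_{u\in V}$ *admissible* if $\sum_{u\in U}c_u\ge\mathrm{tr}(U)$ for all $U\subseteq V$. Taking $U=\{u\}$ shows that $c_u\ge1$. In this subsection all implied constants are absolute.

**Lemma 3.6.** *Given an admissible vector, one can find in polynomial time a linear order of $V$ in which each $A_u$ is a union of $O(c_u\log^2N)$ intervals.*

*Proof.* Say that $u$ *separates* two classes if exactly one of them is in $A_u$. We build a spanning tree on $V$, one edge at a time. Initially all classes are active. Let $x_u$ be the number of chosen edges whose ends $u$ separates, and let $\Phi=\sum_u2^{x_u/c_u}$.

Suppose that $i\ge2$ classes are active, and put
$$p_u=\frac{i\,2^{x_u/c_u}}{4c_u\Phi}.$$
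Place each $u\in V$ in a set $U$ independently, with probability $1-e^{-p_u}\le p_u$. Admissibility gives $\mathbb E\,\mathrm{tr}(U)\le i/4$. With probability at least $1/2$ we therefore have $\mathrm{tr}(U)\le i-2$, and then two active classes have the same trace.

Hence some fixed active pair has equal traces with probability at least $1/i^2$. This probability equals $\exp(-\sum p_u)$, where the sum is over the classes separating the pair. So that sum is at most $2\ln N$.

Choose an active pair minimizing this sum, join it by an edge, and deactivate one of its ends. Since $2^{1/c_u}-1\le1/c_u$, the potential $\Phi$ grows by a factor of at most $1+8(\ln N)/i$. At the end, $\Phi\le N\exp(8\ln^2N)$, and so $x_u=O(c_u\log^2N)$.

Order the classes by their first visit in a depth-first walk of the tree. The walk uses each edge twice, so $u$ separates at most $2x_u$ consecutive pairs. Thus $A_u$ is a union of at most $x_u+1$ intervals. ∎

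**Theorem 3.2.** *Let $(c_u)$ be admissible. Any length-doubling pseudorandom generator yields an SKI-secure scheme without public information in which class $u$ stores $O(c_u\log^3N)$ seeds. With a random oracle and $\lambda$ sufficiently large in terms of $N$, this gives an $(O(N\lambda),\lambda)$-scheme with $\ell_u=O(c_u\lambda\log^3N)$.*

*Proof.* Expand a random seed of $\kappa$ bits along a complete binary tree of depth $\lceil\log N\rceil$, as in [16]. Assign the classes to leaves in the order of Lemma 3.6, and let $k_v$ be the seed at leaf $v$.

Every interval of leaves is a union of at most $2\lceil\log N\rceil$ full subtrees. Give $u$ the seeds at the roots of the subtrees that make up $A_u$. This proves correctness and the storage bound.

Fix a class $v$. The seeds at the siblings of the nodes on the path to $v$ determine all other keys and all $s_u$ with $u\in F_v$. Replace the generator outputs along this path by uniform strings, one level at a time from the root. After $\lceil\log N\rceil$ indistinguishable steps, $k_v$ is uniform and independent of the sibling seeds. This proves SKI-security.

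With a random oracle, expand a seed $x$ by reading the addresses $\langle x,1\rangle,\dots,\langle x,2\kappa\rangle$. A distinguisher with $q$ queries has advantage at most $q2^{-\kappa}$ against this generator. The same hybrids bound the probability of key recovery by $O(\log N)(2^\lambda+N\kappa)2^{-\kappa}$. So $\kappa=3\lambda$ suffices for large $\lambda$. ∎

The two bounds together give our main result.

**Theorem 3.3.** *Fix a hierarchy with $N$ classes and trace density $\sigma$. Consider families of $(2^{o(\lambda)},\lambda)$-schemes for it without public information, with $\lambda\to\infty$.*

*(a) The infimum over such families of $\limsup_\lambda\max_u\ell_u/\lambda$ lies between $\sigma/13$ and $O(\sigma\log^3N)$.*

*(b) For every such family and all large $\lambda$, the scheme of Theorem 3.2 attains the same security level while giving each class $u$ only $O(\ell_u\log^3N)$ bits.*

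*Proof.* For the lower bound in (a), apply Theorem 3.1 to a set attaining $\sigma$. For the upper bound, apply Theorem 3.2 with $c_u=\sigma$. For (b), Theorem 3.1 shows that $c_u=14\ell_u/\lambda$ is admissible for large $\lambda$. ∎

**Example 3.1.** Let the classes be all subsets of $n$ compartments, ordered by inclusion, so that $N=2^n$. The $n$ classes that lack exactly one compartment carry $N-1$ nonempty traces. In the setting of Theorem 3.1, one of them stores $\Omega(N\lambda/\log N)$ bits. Here a random oracle reduces the largest secret by at most a factor $O(\log N)$, compared with handing out all the keys.

## 4 Growing Hierarchies and Public Information

The error term in Theorem 3.1 depends on the hierarchy. We now prove an explicit bound that remains valid when $N$ is much larger than $\lambda$. There is no conditioning in this section, so $\gamma=0$.

Fix a $(T,\lambda)$-scheme and a set $U\subseteq V$. Call the two-element traces on $U$ *edges*. Put
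$$m=|\mathit{pub}|+\sum_{u\in U}\ell_u,\qquad M=N^2(T+1),\qquad\varepsilon=32M2^{-\lambda},$$
and assume that $\lambda\ge4\log M+14$. Write $Q_u=Q(\Gamma_u)$ and $Q^*=\bigcup_{u\in U}Q_u$, so that $|Q^*|\le M$. Say that $u$ *holds* $q$ if $q\in Q_u$, and let $h(q)$ be the number of classes in $U$ that hold $q$.

Fix $X\subseteq U$, and order $U$ so that $X$ comes first. We build a record $\Psi$ in steps. A *learning phase* repeatedly queries the first new address that lies in $Q^*$ with probability at least $\varepsilon$, given the record so far, until there is none.

The record starts with $\mathit{pub}$ and a learning phase. Then, for each $u\in U$ in order, we append $s_u$, make the new queries of $\Gamma_u$, and run a learning phase. Let $\Psi_u$ be the record just before $s_u$ is appended. Let $\Psi_0$ be the record after all of $X$ has been processed.

Let $q_t$ be the $t$-th query after $\Psi_0$, let $a_t$ be its answer, and let $\beta_t$ be the expectation of $a_t$ given the past. For $w\in U\setminus X$, the *score* of a step with outcome $\xi$, which is a secret or an answer, is
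$$\log\frac{\Pr[\xi\mid\text{past},\Gamma_w]}{\Pr[\xi\mid\text{past}]}.$$
Given the past and $\Gamma_w$, each score has nonnegative expectation. Let $G_w$ be the expected total score of the steps between $\Psi_0$ and $\Psi_w$, *omitting the queries that $w$ holds*.

**Lemma 4.1.** *If $U\setminus X$ contains $e_X$ edges, then $\sum_{w\in U\setminus X}G_w\ge e_X\lambda/4$.*

*Proof.* Let $\{u,w\}\subseteq U\setminus X$ be the trace of $v$, with $u$ before $w$. All classes before $u$ belong to $F_v$, and together they can build $\Psi_u$. The expected number of queries is at most $M+M/\varepsilon\le2^\lambda/16$. So it exceeds $2^\lambda/4$ with probability at most $1/4$.

Consider the adversary that builds $\Psi_u$, gives up beyond $2^\lambda/4$ queries, and reads a key from a random queried address. By KR-security, the probability that it does not give up and that $\langle v,k_v\rangle\in Q(\Psi_u)$ is at most $1/4$. Therefore the event
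$$Q_u\cap Q_w\not\subseteq Q(\Psi_u)\tag{6}$$
has probability at least $1/2$.

Now sample $\Gamma_u$ and $\Gamma_w$ independently given $\Psi_u$. Since a learning phase has just ended, (6) has probability at most $M\varepsilon$ in this second experiment.

In both experiments, follow the turn of $u$ from the disclosure of $s_u$. Stop just before its first new query in $Q_w$, or at the end of its view if there is none. The outcomes of these steps, together with $\Psi_u$ and $\Gamma_w$, determine whether (6) holds. The relative entropy of these data between the two experiments equals the expected total score of these steps. By Lemma A.3, it is at least
$$\frac12\log\frac1{M\varepsilon}-1=\frac{\lambda-2\log M-7}{2}\ge\frac\lambda4 .$$

All these steps count in $G_w$, and different classes $u$ give disjoint sets of steps. Whether a step is of this kind, and whether it counts in $G_w$, are determined by its past and $\Gamma_w$. Hence the remaining steps contribute a nonnegative amount. ∎

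**Lemma 4.2.** $\displaystyle\sum_{w\in U\setminus X}G_w\le m+\frac1{\ln2}\,\mathbb E\sum_t\beta_ta_th(q_t)$.

*Proof.* Write $\delta(W\mid W')=\delta(W,W')-\delta(W')$. The expected score of all steps between $\Psi_0$ and $\Psi_w$ is $H(\Gamma_w\mid\Psi_0)-H(\Gamma_w\mid\Psi_w)$. An omitted query has score $1-\log(1+\beta_ta_t)$. Thus
$$G_w=\delta(\Gamma_w\mid\Psi_0)-\delta(\Gamma_w\mid\Psi_w)+\mathbb E\sum_{t\text{ omitted}}\log(1+\beta_ta_t).\tag{7}$$

By Lemma 3.1(b), $\delta(\Gamma_w\mid\Psi_0)\le\ell_w$. A learning phase does not increase the excess, so telescoping gives
$$-\sum_{w\in U\setminus X}\delta(\Gamma_w\mid\Psi_w)\le\delta(\Psi_0)-\delta(\Psi)\le|\mathit{pub}|+\sum_{u\in X}\ell_u.$$
The first two terms of (7) therefore contribute at most $m$ in total.

For the last term, use $\log(1+x)\le x/\ln2$. A new query is not held by any class already processed. So $q_t$ is omitted for $h(q_t)$ classes if it belongs to a learning phase, and for $h(q_t)-1$ classes otherwise. The past determines which case occurs, and $\mathbb E[\beta_ta_t\mid\text{past}]=\beta_t^2\ge0$. Replacing $h(q_t)-1$ by $h(q_t)$ can thus only increase the expectation. ∎

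**Lemma 4.3.** *Let $b\ge1$ be an integer. Let $\eta$ be the expected number of addresses held by more than $b$ classes of $U$ and by no class of $X$. Then*
$$\mathbb E\sum_t\beta_ta_th(q_t)\le4b^2m+(2b^2+N)\eta.$$

*Proof.* For $J\subseteq U$, consider the algorithm that receives $\omega$, $\mathit{pub}$ and $(s_u)_{u\in U}$, computes the views of the classes in $J$, and then builds $\Psi$. The query $q_t$ is new for it exactly when no class of $J$ holds $q_t$. Let $\beta_t^J$ be its bias in that case, and zero otherwise.

Lemma 3.1(c) gives $\mathbb E\sum_t(\beta_t^J)^2\le2m$. Since $\beta_t$ is a conditional expectation of $\beta_t^\emptyset$, we also have $\mathbb E\sum_t\beta_t^2\le2m$. By the Cauchy–Schwarz inequality,
$$\Big|\,\mathbb E\sum_t\beta_ta_t\,1[\text{no class of }J\text{ holds }q_t]\,\Big|=\Big|\,\mathbb E\sum_t\beta_t\beta_t^J\,\Big|\le2m.$$

Average over a random $J$ that contains each class of $U$ independently with probability $\rho$. The indicator becomes $(1-\rho)^{h(q_t)}$, and the terms with $h(q_t)>b$ contribute at most $\eta$ in absolute value. Hence the polynomial
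$$f(\rho)=\mathbb E\sum_{t:\,h(q_t)\le b}\beta_ta_t(1-\rho)^{h(q_t)}$$
has degree at most $b$ and satisfies $|f|\le2m+\eta$ on $[0,1]$. By Lemma A.4,
$$\mathbb E\sum_{t:\,h(q_t)\le b}\beta_ta_th(q_t)=-f'(0)\le2b^2(2m+\eta).$$
The terms with $h(q_t)>b$ add at most $N\eta$. ∎

**Theorem 4.1.** *Consider a $(T,\lambda)$-scheme for a hierarchy with $N$ classes, where $\lambda\ge4\log(N^2(T+1))+14$. If there are $e$ distinct two-element traces on $U$, then*
$$|\mathit{pub}|+\sum_{u\in U}\ell_u\ge\frac{e\,\lambda}{160\,\lceil\log(N^3(T+1))\rceil^2}.$$

*Proof.* Assume $e\ge1$. Then $m\ge1$, since otherwise anyone could run $\mathsf{Der}$ for the classes in $U$.

Let $b=\lceil\log(NM)\rceil$, and choose $X\subseteq U$ uniformly. The average of $e_X$ is $e/4$, and the average of $\eta$ is at most $M2^{-b}\le1/N$. Averaging Lemmas 4.1–4.3 gives
$$\frac{e\lambda}{16}\le m+\frac{4b^2m+2b^2}{\ln2}\le10\,b^2m.\qquad∎$$

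**Corollary 4.1.** *Take $n$ incomparable classes and, for each pair of them, one further class lying below exactly that pair. Thus $N=n(n+1)/2$. Under the condition on $\lambda$ in Theorem 4.1, every $(T,\lambda)$-scheme for this hierarchy has*
$$|\mathit{pub}|=\Omega\!\left(\frac{N\lambda}{\log^2(NT)}\right)\quad\text{or}\quad\max_u\ell_u=\Omega\!\left(\frac{\sqrt N\,\lambda}{\log^2(NT)}\right).$$

*Proof.* Apply Theorem 4.1 to the $n$ upper classes, for which $e=\binom n2$. ∎

Each alternative is tight up to the logarithmic factor. One can give each class a single secret and publish each lower key encrypted for its two parents. One can also publish nothing and give each class all its keys.

**Remark 4.1.** A fully black-box construction from one-way functions, instantiated with a random oracle, resists all adversaries that make polynomially many queries, whatever their running time [17]. For hierarchies of polynomial size, it therefore meets the hypothesis of Corollary 4.1 with $\lambda=\Theta(\log(NT))$. Its secrets and its public information cannot both have length bounded by a fixed polynomial in the security parameter and $\log N$.

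## 5 Conclusions

In the unconditional setting, the storage of a class is governed by the number of classes below it. With a random oracle and no public information, it is governed by the number of traces. We proved this up to a factor $O(\log^3N)$, for every fixed hierarchy and all schemes with $2^{o(\lambda)}$ queries. The lower bound needs only KR-security, and the construction provides SKI-security.

Three questions remain open. We do not know whether the full trace bound holds when the hierarchy grows polynomially with $\lambda$, since Theorem 4.1 covers only two-element traces. The constant $1/13$ and the factor $\log^3N$ may not be optimal. Finally, our bounds do not decide whether some hierarchies with short secrets need public information of nearly quadratic size.

## Appendix

All random variables below take finitely many values. For the information-theoretic facts, see [10].

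**Lemma A.1.** *Entropy obeys the chain rule and does not increase under conditioning. It is submodular: $H(Z)+H(X,Y,Z)\le H(X,Z)+H(Y,Z)$. Every distribution $p$ has a prefix code, the Shannon code, with lengths $\lceil-\log p(x)\rceil$.*

**Lemma A.2.** *For $|\beta|\le1$, we have $\beta^2/2\le d(\beta)\le\beta^2$.*

This follows from the expansion $d(\beta)=\sum_{i\ge1}\beta^{2i}/(2i(2i-1)\ln2)$, whose coefficients sum to one.

**Lemma A.3.** *If an event has probability $p$ under $\mu$ and at most $q$ under $\nu$, then the relative entropy of $\mu$ with respect to $\nu$ is at least $p\log(1/q)-1$.*

This follows from the data processing inequality, applied to the indicator of the event.

**Lemma A.4** (A. A. Markov; see [18]). *A real polynomial $f$ of degree at most $b$ satisfies $\max_{[0,1]}|f'|\le2b^2\max_{[0,1]}|f|$.*
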